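# The Minimax Regret of Calibrating a Pre-Trained Imputation Model in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits in which a covariate is sometimes missing and a pre-trained model can impute it. Hu and Simchi-Levi (2025) bounded the regret of calibrating such a model on the observed covariates. We determine the minimax regret of their problem up to logarithmic factors, for imputation classes with entropy exponent $d\ge1$. The rate is sharp jointly in the horizon $T$, the number of actions $K$, the observation probability, the covariate noise, the complexity of the reward class and the accuracy of the pre-trained model. For a fixed model and observation probability, the cost of calibration falls from $\sqrt K\,T^{1-1/(d+2)}$ to $T^{1-1/d}$. When covariates are rarely observed, it can be better to calibrate on the rewards, which is possible under any missingness mechanism. In an intermediate regime, combining covariates and rewards is polynomially better than both methods.

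## 1 Introduction

A pricing engine that is not told a customer's income must still quote a price, and a triage system must act before every test result has arrived. A common remedy is to let a pre-trained model fill in the missing value. If that model is biased and is never corrected, its bias is paid for in every round.

Hu and Simchi-Levi (2025) formulated this problem as a contextual bandit with $K$ actions and general function classes. Under arbitrary missingness, their algorithm PRIMO incurs a linear regret term governed by the *model elasticity* of the pre-trained model. Their main result concerns covariates that are missing at random (MAR). There, PRIMO-Cal refits the model by weighted least squares. For a fixed pre-trained model, and up to lower-order terms, their analysis leads to regret

$$
L\omega_0T+\sqrt K\,T\Big(r_T+\frac{L}{\epsilon_0}\,T^{-\frac1{d+2}}+\frac{L}{\epsilon_0}\,s_T\Big).\tag{1}
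$$

Here $L$ is the Lipschitz constant of the reward in the covariate, $\omega_0$ is the covariate noise level, and $\epsilon_0$ is a lower bound on the observation probability. The imputation class has entropy exponent $d$, and $r_T,s_T$ are the critical radii of the reward and propensity classes. (Their theorem prints a smaller calibration term, which we discuss in Section 6.2.)

No lower bound accompanies (1). Moreover, the rewards also carry information about the missing covariate, and PRIMO-Cal does not use them for calibration. We therefore ask:

> *What is the smallest regret achievable from the pre-trained model, the observed covariates and the rewards together?*

### 1.1 Our Contribution

Let $\delta_0$ bound the error of the pre-trained model, and let $r$ be the analogue of $r_T$ defined in Section 3. For $d\ge1$ and a known or low-complexity propensity, we prove that the minimax regret is $T\min\{1,\mathfrak R\}$ up to logarithmic factors, where

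$$
\mathfrak R=L\omega_0+\sqrt K\,r+\min\Bigg\{\underbrace{L\delta}_{\Psi_1},\ \underbrace{\Big(\frac{KL^d}{T}\Big)^{\frac1{d+2}}}_{\Psi_2},\ \underbrace{\sqrt{\frac K{\epsilon_0}}\,r+\Big(\frac{L^{d+1}\delta}{T}\Big)^{\frac1{d+3}}}_{\Psi_3}\Bigg\}\tag{2}
$$

and $\delta=\min\{\delta_0,(\epsilon_0T)^{-1/d}\}$. The three terms in the minimum correspond to three ways of calibrating.

- **From covariates ($\Psi_1$).** This term alone improves (1). The exponent $1/(d+2)$ becomes $1/d$, the factor $\sqrt K$ disappears, and $1/\epsilon_0$ becomes $\epsilon_0^{-1/d}$. For a general propensity class, the error $s_T/\epsilon_0$ enters only through its square.
- **From rewards ($\Psi_2$).** This requires neither MAR nor a positive observation probability.
- **From both ($\Psi_3$).** The complete rounds reveal the reward function and locate the covariate roughly. The rewards then refine the location, at a cost that does not depend on $K$.

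The lower bound shows that no other combination does polynomially better. Our results are statistical: the algorithms enumerate finite nets, whereas PRIMO-Cal needs only regression oracles. We also state the complexity conditions in distribution-free form.

### 1.2 Roadmap of the Paper

Section 3 fixes the model. Section 4 treats arbitrary missingness. Section 5 gives the calibration procedures and the main upper bound, and Section 6 gives the matching lower bound. All proofs are in the appendices.

## 2 Related Works

Our analysis draws on **bandits with incomplete contexts**, **regression assisted by a pre-trained model**, and **bandits with expert advice**.

**Bandits with Incomplete Contexts:** The model and the regret criterion are those of Hu and Simchi-Levi (2025). Jang et al. (2022) and Guo et al. (2024) study linear rewards with missing or noisy contexts. The closest later work we know is Yan et al. (2026). They obtain nearly matching bounds for linear rewards, with an imputation model trained offline and then held fixed. Here the reward class is general and the imputation model is corrected online.

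**Regression Assisted by a Pre-Trained Model:** For noisy Hölder regression, Zhou (2026) shows that the minimax error is the smaller of the pre-trained error and the usual nonparametric rate. Our $\delta$ has the same form. Scale-sensitive fast rates for noiseless regression under absolute loss are also known (Daskalakis and Golowich, 2022; Aden-Ali et al., 2023). We use this phenomenon, together with a relative deviation bound in the style of Bartlett (1998) and the rejection sampling of Zadrozny et al. (2003).

**Expert Advice and Inverse Gap Weighting:** Our algorithms call Exp4.P (Auer et al., 2002; Beygelzimer et al., 2011) and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The comparison of true and estimated gaps follows Simchi-Levi and Xu (2022). The necessity of the term $\sqrt K r$ is essentially due to Agarwal et al. (2012). Our hard instances are built from the paired-arm instance of Ito (2024), which Chase et al. (2025) developed further using adaptive advice. We need i.i.d. contexts and must account for occasionally revealed covariates, so we analyze the instances directly.

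### 2.1 Notations

Constants $C,c$, and those hidden by $\lesssim$, depend only on the parameters $d,\lambda,\tau$ below. We write $\bar d=\max\{d,1\}$. For a failure probability $\rho\in(0,1)$, let $\ell=\log(100T(1+L)/\rho)$. The norm $\|\cdot\|_p$ is taken under the context distribution, $\mathbb P_n$ is an empirical average, and $\mathbb E_{t-1}$ conditions on the first $t-1$ rounds. We assume the usual measurability conditions and that empirical minimizers exist.

## 3 Problem Setup

The rounds $t\in[T]$ are i.i.d. Each has a context $x_t\in\mathcal X$, a covariate $z_t\in[-1-\tau,1+\tau]$, an indicator $b_t\in\{0,1\}$, and rewards

$$
y_t(a)=f^*(x_t,z_t,a)+\xi_t(a),\qquad a\in[K].
$$

The noise satisfies $|\xi_t(a)|\le\lambda$ and $\mathbb E[\xi_t(a)\mid x_t,z_t,b_t]=0$. We take $\lambda,\tau\ge1$. The decision maker (DM) sees $x_t$ and $b_t$, and sees $z_t$ only if $b_t=1$. It then chooses $a_t$ and receives $y_t=y_t(a_t)$. The benchmark always sees the covariate:

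$$
\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E_{t-1}\Big[\max_af^*(x_t,z_t,a)-f^*(x_t,z_t,a_t)\Big].
$$

A *$u$-net* of a class on a set $S$ of contexts is a subclass that approximates every member within $u$, uniformly over $x\in S$ and all other arguments. Let $\mathcal N(u,\cdot)$ be the size of a smallest $u$-net, maximized over $|S|\le2T$.

**Assumption 1.** The function $f^*$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions, and $\log\mathcal N(r,\mathcal F)\le Tr^2$ for a known $r\ge T^{-1/2}$.

**Assumption 2.** Every $f\in\mathcal F$ is $L$-Lipschitz in $z$. The pre-trained model $\tilde g$ belongs to a known class $\mathcal G$ of functions $\mathcal X\to[-1,1]$. For some $d>0$ and $A\ge1$, we have $\log\mathcal N(u,\mathcal G)\le Au^{-d}$ for all $u>0$.

Convexity is not required. For finite $\mathcal F$, one can take $r=\sqrt{(1+\log|\mathcal F|)/T}$.

Hu and Simchi-Levi use the critical radius $r_T$ of a convex $\mathcal F$ and the $L_2$ entropy of $\mathcal G$. If their conditions hold for every distribution, then ours hold with $A\lesssim\log^2T$ and with $r$ equal to $r_T+T^{-1/2}$ up to a logarithm (Lemma A.5). Some uniformity is needed, since an entropy bound under an unknown distribution does not by itself imply learnability (Dudley et al., 1994).

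## 4 Algorithmic Framework

In this section $b_t$ may depend arbitrarily on $(x_t,z_t)$. In particular, the covariate may be missing not at random, or never observed.

### 4.1 Imputation Rules as Experts

**Algorithmic Idea.** A regression on imputed covariates is misspecified, and inverse gap weighting multiplies the misspecification by $\sqrt K$. We instead treat each pair of a reward model and an imputation model as a policy, and judge it by the rewards it earns.

**Full Algorithm Description.** The first two actions are arbitrary. For $N=2,4,8,\dots<T$, *epoch $N$* consists of the rounds $N<t\le\min\{2N,T\}$. Let $\mathcal F_N$ be a smallest $r$-net of $\mathcal F$ on $\{x_1,\dots,x_N\}$, and let $\mathcal G_N(u)$ be a smallest $u$-net of $\mathcal G$ on the same set.

> **Algorithm 1 (Imputation experts).** In epoch $N$:
> 1. Compute a finite set $\mathcal I_N$ of imputation models from the first $N$ rounds.
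> 2. Create one expert for each $(f,g)\in\mathcal F_N\times\mathcal I_N$. It recommends $\arg\max_af(x_t,z_t,a)$ if $b_t=1$, and $\arg\max_af(x_t,g(x_t),a)$ otherwise.
> 3. Run a fresh copy of Exp4.P with these experts.

### 4.2 Statistical Guarantee of Algorithm 1

We measure an imputation model by

$$
\mathcal D(g)=\mathbb E\Big[(1-b)\max_a\big|f^*(x,z,a)-f^*(x,g(x),a)\big|\Big].
$$

The model elasticity of Hu and Simchi-Levi is $\mathcal E(g)=\sup_{f,a}\mathbb E(f(x,z,a)-f(x,g(x),a))^2$. By Cauchy–Schwarz, $\mathcal D(g)\le\sqrt{K\mathcal E(g)}$.

**Theorem 1.** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-\rho$.*

*(i) With $\mathcal I_N=\{\tilde g\}$, we have $\mathrm{Reg}(T)\le2\mathcal D(\tilde g)T+C\sqrt{\ell K}\,rT$.*

*(ii) With $\mathcal I_N=\mathcal G_N(u)$ and $u=(K/(L^2T))^{1/(d+2)}$, we have*

$$
\mathrm{Reg}(T)\le2T\inf_{g\in\mathcal G}\mathcal D(g)+C\sqrt{A\ell}\;T\big(\sqrt K\,r+\Psi_2\big).
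$$

Both parts are direct applications of Exp4.P. Part (i) recovers the linear term $\sqrt{K\mathcal E(\tilde g)}\,T$ of PRIMO without knowledge of the elasticity. Part (ii) replaces $\tilde g$ by the best model in $\mathcal G$ at sublinear cost.

## 5 Calibration from Covariates and Rewards

We now add the MAR structure.

**Assumption 3.** For some $\omega_0\in[0,1]$, and for known $\delta_0,\epsilon_0\in(0,1]$ and $\kappa\ge0$, the following hold.

- **(A)** We have $z=g^*(x)+\eta$, where $g^*\in\mathcal G$, $\mathbb E[\eta\mid x]=0$, $|\eta|\le\tau$ and $\mathbb E\eta^2\le\omega_0^2$. Moreover, $\|\tilde g-g^*\|_2\le\delta_0$.
- **(B)** We have $\mathbb P(b=1\mid x,z)=e^*(x)\ge\epsilon_0$.
- **(C)** From any $n\le T$ pairs $(x_i,b_i)$, the DM can compute $\hat e:\mathcal X\to[\epsilon_0,1]$ such that $\|\sqrt{e^*/\hat e}-1\|_2^2\le\ell\kappa T/n$ with probability at least $1-e^{-\ell}$.

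Part (C) names the error of the propensity estimator. A known propensity gives $\kappa=0$. The standard Hellinger bound for maximum likelihood over a finite class $\mathcal T$ gives $\kappa\lesssim(1+\log|\mathcal T|)/(\epsilon_0T)$. For least squares with critical radius $s_n$, where $ns_n^2$ is nondecreasing, the inequality $|\sqrt{e^*/\hat e}-1|\le|e^*-\hat e|/\epsilon_0$ gives $\kappa\lesssim(s_T^2+1/T)/\epsilon_0^2$.

From now on, $\Psi_1,\Psi_2,\Psi_3$ and $\mathfrak R$ are defined by (2) with

$$
\delta=\min\big\{\delta_0,\ (\epsilon_0T)^{-1/\bar d}+\kappa\big\}.
$$

### 5.1 Calibration from Covariates

The rate $n^{-1/(d+2)}$ is the cost of averaging out covariate noise of constant size. The regret already contains an unavoidable term $L\omega_0T$, so estimating $g^*$ more accurately than $\omega_0$ does not change its order. Above that scale, the regression is effectively noiseless.

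> **Algorithm 2 (Calibration by absolute deviations).** Given $N=2n$ rounds:
> 1. Compute $\hat e$ from the first $n$ rounds.
> 2. In each remaining round, set $b_i'=b_i$ with probability $\epsilon_0/\hat e(x_i)$, and $b_i'=0$ otherwise.
> 3. Return $\hat g\in\arg\min_{g\in\mathcal G}\sum_{i>n}b_i'\,|g(x_i)-z_i|$.

**Theorem 2.** *Under Assumptions 2 and 3, for even $N\le T$, with probability at least $1-(\log_2T+4)e^{-\ell}$,*

$$
\|\hat g-g^*\|_1\lesssim\omega_0+A\ell\,(\epsilon_0N)^{-1/\bar d}+\ell\kappa T/N.
$$

If $\delta=\delta_0$, set $\hat g_N=\tilde g$. Otherwise, let $\hat g_N$ be the output of Algorithm 2 on the first $N$ rounds. In both cases, with the probability above,

$$
\|\hat g_N-g^*\|_1\lesssim\omega_0+A\ell\,\delta\,T/N.\tag{3}
$$

### 5.2 Refinement from Rewards

**Algorithmic Idea.** The reward function can be learned on complete rounds alone. On incomplete rounds, the DM can then explore over *corrections to the imputed value* instead of over actions. If $\hat g_N$ has error $\delta$ and the target precision is $u$, about $\delta/u$ corrections should suffice, however large $K$ is.

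Since (3) controls only the average error, we use a grid whose spacing grows with the correction, as in logarithmic companding (Smith, 1957). Set

$$
u=\Big(\frac{\delta}{L^2T}\Big)^{\frac1{d+3}},\qquad q_j=\delta\big((1+u/\delta)^j-1\big),\qquad\mathcal Q=\{\pm q_j:\ j\ge0,\ q_j\le2\}.
$$

For $v\in[-2,2]$, let $[v]$ denote $v$ rounded toward zero to a point of $\mathcal Q$.

Put $\gamma=\sqrt{K\epsilon_0}/r$. For $\hat v\in\mathbb R^K$ with maximizer $\hat a$, the distribution $\mathrm{IGW}(\hat v)$ gives each $a\ne\hat a$ probability $1/(K+\gamma(\hat v(\hat a)-\hat v(a)))$. It gives the remaining probability to $\hat a$.

> **Algorithm 3 (Quantized correction).** In epoch $N$, start the forecaster of Lemma A.2 over $\mathcal F_N$, and let $\hat f_t$ be its weighted average function before round $t$. Also start Exp4.P with action set $\mathcal Q$ and experts $g\in\mathcal G_N(u)$, where $g$ recommends $[g(x_t)-\hat g_N(x_t)]$. In round $t$, let Exp4.P draw $q\in\mathcal Q$.
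> 1. If $b_t=1$, play $a_t\sim\mathrm{IGW}(\hat f_t(x_t,z_t,\cdot))$. Update the forecaster with $(x_t,z_t,a_t,y_t)$, and give Exp4.P reward $0$.
> 2. If $b_t=0$, let $z'$ be $\hat g_N(x_t)+q$ clipped to $[-1,1]$. Play $a_t=\arg\max_a\hat f_t(x_t,z',a)$, and give Exp4.P reward $y_t$.

### 5.3 Statistical Guarantee of the Combined Algorithm

The *combined algorithm* compares $\Psi_1,\Psi_2,\Psi_3$ in advance.

- If $\Psi_1$ is smallest, it runs Algorithm 1 with $\mathcal I_N=\{\hat g_N\}$.
- If $\Psi_2$ is smallest, it runs Algorithm 1 as in Theorem 1(ii).
- Otherwise, it runs Algorithm 3.

It does not need to know $\omega_0$.

**Theorem 3 (Upper bound).** *Under Assumptions 1–3, for every $d>0$, the combined algorithm satisfies, with probability at least $1-\rho$,*

$$
\mathrm{Reg}(T)\lesssim L\omega_0T+A\ell^2\,T\Big(\sqrt K\,r+\min\{\Psi_1,\Psi_2,\Psi_3\}\Big).
$$

Taking $\rho=1/T$ gives the same bound in expectation.

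For example, fix $L$ and $\epsilon_0$, and let the reward and propensity classes be parametric. The bound is then

$$
O(\omega_0T)+\tilde O\big(\sqrt{KT}+\min\{\delta_0T,\ T^{1-1/\bar d}\}\big).
$$

For $d\le2$, calibration therefore costs no more than a parametric bandit, while the calibration term in (1) has order $\sqrt K\,T^{(d+1)/(d+2)}$.

## 6 Minimax Optimality

### 6.1 A Matching Lower Bound

**Theorem 4 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $K\ge2$, $L>0$, $\omega_0\in[0,1]$, $\delta_0\in(0,1]$, $\epsilon_0\in(0,1/2]$ and $Tr^2\ge C_0\log K$. There exist $\mathcal X,\mathcal F,\mathcal G,\tilde g$ such that every algorithm has an instance satisfying Assumptions 1–3, with $A=1$, $e^*\equiv\epsilon_0$ and $\kappa=0$, on which*

$$
\mathbb E\,\mathrm{Reg}(T)\gtrsim\frac{T}{\log K}\min\{1,\mathfrak R\}.
$$

Theorems 3 and 4 thus match up to logarithms whenever $\kappa=\tilde O((\epsilon_0T)^{-1/d})$. This includes known propensities and finite propensity classes of polynomial size.

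Each sublinear term in (2) can determine the rate. Take $d=4$, $L=\delta_0=1$, $\omega_0=0$, $\epsilon_0=T^{-1/2}$, $r=\tilde\Theta(T^{-1/2})$ and $K=T^\alpha$. The minimax regret is $\tilde\Theta(T^{1-\beta})$, with $\beta$ as follows.

| Range of $\alpha$ | $\beta$ | Governing term |
|---|---|---|
| $[0,1/28]$ | $(1-\alpha)/6$ | $\Psi_2$ |
| $[1/28,5/28]$ | $9/56$ | second part of $\Psi_3$ |
| $[5/28,1/4]$ | $(1-2\alpha)/4$ | first part of $\Psi_3$ |
| $[1/4,3/4]$ | $1/8$ | $\Psi_1$ |
| $[3/4,1]$ | $(1-\alpha)/2$ | $\sqrt K\,r$ |

Formula (2) also gives the worst-case value of pre-training. The model affects the rate only when $\delta_0<(\epsilon_0T)^{-1/d}$. Its accuracy then enters through $\delta_0$ or $\delta_0^{1/(d+3)}$, depending on the regime.

### 6.2 Comparison with the Printed Bound for PRIMO-Cal

The regret theorem of Hu and Simchi-Levi prints a calibration term of order $\delta_0^{d/(d+2)}T^{d/(d+2)}$. Its proof omits a square root of $N^{-2/(d+2)}$. Restoring the root gives $\delta_0^{d/(d+2)}T^{(d+1)/(d+2)}$, which is the term in (1) for fixed $\delta_0$.

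For $d>2$, neither expression holds uniformly over the admissible classes and values of $\delta_0$. Take $K=2$, $L=1$ and $\epsilon_0=1/2$ in Step 3 of Appendix D. That instance has a known reward function, a known propensity, no covariate noise and a convex $\mathcal G$. It forces regret $\gtrsim T\min\{\delta_0,T^{-1/d}\}$. This exceeds the printed bound at $\delta_0=1$, and it exceeds the restored bound at $\delta_0=T^{-1/d}$.

The second failure arises because a ball of radius $\delta_0$ in $\mathcal G$ need not have entropy $O((\delta_0/u)^d)$.

## 7 Discussion and Future Directions

We have identified the minimax regret of decision-making with an imputed covariate. Calibration from observed covariates is optimal when they are frequent. When they are rare, an optimal algorithm may also have to calibrate from rewards.

Several questions remain open. First, we do not know whether the full rate (2) is attainable with regression oracles alone. Second, our lower bound requires $d\ge1$, and it does not address propensity classes so rich that $\kappa$ dominates. Third, the combined algorithm uses $\delta_0$ and $\epsilon_0$, and the price of adapting to them is unknown. Finally, the grid in Algorithm 3 exploits a scalar covariate, so vector covariates may lead to different exponents.

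## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire (2012). Contextual bandit learning with predictable rewards. *AISTATS*.
- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- M. Anthony and P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- P. Bartlett (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
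- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge.
- Z. Chase, S. Ito and I. Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
- C. Daskalakis and N. Golowich (2022). Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*.
- R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni (1994). A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inf. Theory*.
- D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- Y. Guo, Z. Xu and S. Murphy (2024). Online learning in bandits with predicted context. *AISTATS*.
- H. Hu and D. Simchi-Levi (2025). Pre-trained AI model assisted online decision-making under missing covariates: a theoretical perspective. arXiv:2507.07852.
- S. Ito (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
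- B. Jang, J. Nepper, M. Chevrette, J. Handelsman and A. Hero (2022). High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165.
- D. Simchi-Levi and Y. Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
- B. Smith (1957). Instantaneous companding of quantized signals. *Bell Syst. Tech. J.*
- H. Yan, H. Zhang and Y. Guo (2026). Learning with incomplete context: linear contextual bandits with pretrained imputation. *AISTATS*; arXiv:2510.09908.
- B. Zadrozny, J. Langford and N. Abe (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.
- Y. Zhou (2026). Black-box assisted regression: phase transitions and minimax optimality. *ICML*; arXiv:2606.25743.

## Appendix A. Useful Mathematical Tools

**Lemma A.1** (Beygelzimer et al., 2011, Theorem 2). *Consider $n$ rounds, $k$ actions and $M$ experts, with rewards in $[-\lambda,1+\lambda]$. With probability at least $1-e^{-\ell}$, the total reward of Exp4.P is at least that of every expert minus $C\sqrt{kn(\log M+\ell)}$.*

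Here we rescale the rewards and add the uniform expert. The bound is trivial if $k(\log M+\ell)>n$.

**Lemma A.2** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). *Consider $M$ functions with values in $[0,1]$, and outcomes in $[-\lambda,1+\lambda]$. The exponentially weighted average forecaster with learning rate $1/(2(1+\lambda)^2)$ has cumulative square loss at most that of the best function plus $2(1+\lambda)^2\log M$.*

**Lemma A.3** (Freedman's inequality; see Beygelzimer et al., 2011, Theorem 1). *Let $Y_1,\dots,Y_n$ be adapted, with $|Y_t|\le B$ and $\mathbb E_{t-1}Y_t^2\le B\,\mathbb E_{t-1}Y_t$. With probability at least $1-2e^{-\ell}$,*

$$
\Big|\sum_t(Y_t-\mathbb E_{t-1}Y_t)\Big|\le\frac12\sum_t\mathbb E_{t-1}Y_t+2B\ell.
$$

**Lemma A.4** (Relative deviations). *Suppose a class $\mathcal H$ has a $u$-net of size at most $M$ on every set of at most $2n$ points. For $n$ i.i.d. points, with probability at least $1-e^{-\ell}$, every $h\in\mathcal H$ satisfies*

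$$
\mathbb P(h>3u)\le3\,\mathbb P_n(h>u)+2(\log M+\ell)/n.
$$

*Proof.* Let $Z=\sup_h\{\mathbb P(h>3u)-3\mathbb P_n(h>u)\}$. With an independent copy $(X_i')$ of the sample, Jensen's inequality gives

$$
\mathbb Ee^{nZ/2}\le\mathbb E\sup_h\prod_i\exp\Big(\tfrac12\mathbf 1\{h(X_i')>3u\}-\tfrac32\mathbf 1\{h(X_i)>u\}\Big).
$$

Condition on the unordered pairs $\{X_i,X_i'\}$ and fix a net on them. If $h'$ approximates $h$, then $\mathbf 1\{h>3u\}\le\mathbf 1\{h'>2u\}\le\mathbf 1\{h>u\}$ on these points. We may thus replace both indicators by $\mathbf 1\{h'>2u\}$, and the supremum by a sum over the net.

Averaged over the order of its pair, each factor equals $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Hence $\mathbb Ee^{nZ/2}\le M$, and Markov's inequality completes the proof. ∎

The next lemma collects standard facts. It is used only to compare assumptions. The critical radius is the smallest $t$ at which the Rademacher complexity, localized to an $L_2$ ball of radius $t$, is at most $t^2/16$.

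**Lemma A.5.** *If $\mathcal G$ has $L_2$ entropy $\lesssim u^{-d}$ under every distribution, then $\log\mathcal N(u,\mathcal G)\lesssim u^{-d}\log^2T$. Suppose $\mathcal F$ is convex and $L$-Lipschitz in $z$, and has critical radius at most $r_T\le1$ for every distribution and center. Then the entropy bound in Assumption 1 holds with $r\lesssim(r_T+T^{-1/2})\log(TK(2+L))$.*

*Proof.* We use two facts about bounded classes (Alon et al., 1997; Anthony and Bartlett, 1999, Theorems 12.8 and 12.10). The dimension $\mathrm{fat}_{16u}$ is at most a constant times the worst-case $L_2$ entropy at scale $u$. For $u\le1$, the uniform-norm entropy on $n$ points is $\lesssim(1+\mathrm{fat}_{u/8})\log^2(2n/u)$.

These facts give the first claim for $u\ge T^{-2/d}$. For smaller $u$, use the trivial bound $2T\log(3/u)\lesssim u^{-d}$.

For the second claim, let $t=\max\{r_T,T^{-1/2}\}$, and suppose $m\le T$ points are $t$-shattered. By convexity, the restriction of $\mathcal F$ to these points contains a cube of half-width $t$. Take the center of this cube and the uniform distribution on the points.

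The sum $S$ of the Rademacher signs falling on a given point has $\mathbb ES^2=T/m$ and $\mathbb ES^4\le4(T/m)^2$. Hence $\mathbb E|S|\ge\frac12\sqrt{T/m}$, and the localized complexity is at least $\frac t2\sqrt{m/T}$. It is also at most $t^2/16$, so $\mathrm{fat}_t(\mathcal F)\le Tt^2/64$.

Now apply the second fact to $2T$ contexts, $K$ actions and a covariate grid of mesh $t/L$. This gives $\log\mathcal N(Ct,\mathcal F)\lesssim Tt^2\log^2(TK(2+L))$. ∎

## Appendix B. Proofs in Section 4

There are at most $\log_2T$ epochs. Across Appendices B and C, the failure probability in each epoch is at most $(\log_2T+12)e^{-\ell}$, so the total is at most $\rho$. We work outside these failure events. Sums over epochs satisfy $\sum N\lesssim T$ and $\sum\sqrt{NT}\lesssim T$.

**Lemma B.1.** *Fix $g\in\mathcal G$ and $u>0$. There are $f^\circ\in\mathcal F_N$ and $g^\circ\in\mathcal G_N(u)$, determined by the first $N$ contexts, such that the sets*

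$$
\mathcal X_F=\{x:\sup_{z,a}|f^\circ-f^*|(x,z,a)>3r\},\qquad\mathcal X_G=\{x:|g^\circ-g|(x)>3u\}
$$

*satisfy $N\mathbb P(\mathcal X_F)\le2(Tr^2+\ell)$ and $N\mathbb P(\mathcal X_G)\le2(Au^{-d}+\ell)$, with probability at least $1-2e^{-\ell}$.*

*Proof.* Choose the net elements that approximate $f^*$ and $g$ on the sample. Apply Lemma A.4 to $\{\sup_{z,a}|f-f^*|:f\in\mathcal F\}$ at scale $r$, and to $\{|g'-g|:g'\in\mathcal G\}$ at scale $u$. The empirical terms vanish for the chosen elements. ∎

Since probabilities are at most one, we also have

$$
N\mathbb P(\mathcal X_F)\lesssim\sqrt{N(Tr^2+\ell)},\qquad N\mathbb P(\mathcal X_G)\lesssim\sqrt{N(Au^{-d}+\ell)}.\tag{4}
$$

**Proof of Theorem 1.** Consider epoch $N$, which has some length $n\le N$. A maximizer of a vector $\hat v$ loses at most $2\|\hat v-v\|_\infty$ against the maximum of $v$. Outside $\mathcal X_F\cup\mathcal X_G$, the expert $(f^\circ,g^\circ)$ therefore has instantaneous regret at most

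$$
6r+6Lu+2(1-b)\max_a|f^*(x,z,a)-f^*(x,g(x),a)|.
$$

On that union, its regret is at most one.

Lemma A.1 bounds the realized reward difference between this expert and the algorithm. Azuma's inequality converts the difference to conditional expectations at cost $C\sqrt{N\ell}$. By (4), the regret in the epoch is at most

$$
2n\mathcal D(g)+C\Big(Nr+NLu+\sqrt{KN(Tr^2+Au^{-d}+\ell)}\Big).
$$

In part (ii), $Lu=\Psi_2$ and $Ku^{-d}=T\Psi_2^2$. Choose $g$ within $1/T$ of the infimum and sum over epochs, using $Tr^2\ge1$.

Now let $\mathcal I_N=\{\hat g\}$ for any $\hat g$ determined before the epoch. The same argument with the expert $(f^\circ,\hat g)$ bounds the regret in the epoch by

$$
2n\mathcal D(\hat g)+C\sqrt{\ell KNT}\,r.\tag{5}
$$

Summing with $\hat g=\tilde g$ proves part (i). ∎

## Appendix C. Proofs in Section 5

**Proof of Theorem 2.** We may assume $\epsilon_0n\ge1$, since the claim is otherwise trivial. Condition on the first half of the data. Put $w=e^*/\hat e$ and $\chi=\mathbb E(\sqrt w-1)^2\le\ell\kappa T/n$. The second half is i.i.d., with $\mathbb E[b'\mid x,z]=\epsilon_0w(x)$. We will use

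$$
w\mathbf 1\{w>4\}\le4(\sqrt w-1)^2,\qquad\mathbf 1\{w<1/4\}\le4(\sqrt w-1)^2.\tag{6}
$$

*Empirical error.* Let $h_g=b'|g-g^*|\in[0,2]$. Optimality of $\hat g$ and the triangle inequality give $\mathbb P_nh_{\hat g}\le2\mathbb P_n(b'|\eta|)$. By (6), $\mathbb E[w|\eta|]\le4\omega_0+4\tau\chi$. Lemma A.3 then gives

$$
\mathbb P_nh_{\hat g}\lesssim\epsilon_0(\omega_0+\chi)+\ell/n.\tag{7}
$$

*Population error.* Let $u_j=2^{-j}$, and let $J\ge1$ be the first index with $u_J\le(\epsilon_0n)^{-1/\bar d}$. Then $u_J\ge\frac12(\epsilon_0n)^{-1/\bar d}$ and $J\le\log_2T+1$. For $h\in[0,2]$,

$$
(h-3u_J)_+\le\sum_{j=1}^J3u_j\mathbf 1\{h>3u_j\},\qquad\sum_{j=1}^Ju_j\mathbf 1\{h>u_j\}\le2h.
$$

Apply Lemma A.4 to $\{h_g\}$ at each scale $u_j$, and sum with weights $3u_j$. Since $u_j^{1-d}\le u_J^{1-\bar d}$,

$$
\mathbb E(h_{\hat g}-3u_J)_+\le18\,\mathbb P_nh_{\hat g}+6\big(AJu_J^{1-\bar d}+\ell\big)/n.\tag{8}
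$$

*Removing the weight.* The left side of (8) equals $\epsilon_0\mathbb E[w(|\hat g-g^*|-3u_J)_+]$. Splitting on $\{w<1/4\}$ and using (6), we obtain

$$
\|\hat g-g^*\|_1\le3u_J+8\chi+\frac4{\epsilon_0}\mathbb E(h_{\hat g}-3u_J)_+.
$$

Substitute (7) and (8), and note that $u_J^{1-\bar d}/(\epsilon_0n)\lesssim(\epsilon_0n)^{-1/\bar d}$. The total failure probability is at most $(J+3)e^{-\ell}$. ∎

**Lemma C.1.** *Let $v,\hat v\in\mathbb R^K$ have gaps $\Gamma(a)=\max v-v(a)$ and $\hat\Gamma(a)=\max\hat v-\hat v(a)$. Let $\pi=\mathrm{IGW}(\hat v)$ and $V=\sum_a\pi(a)(\hat v(a)-v(a))^2$. Then $\sum_a\pi(a)\hat\Gamma(a)\le K/\gamma$, and for every $a$,*

$$
\Gamma(a)\le\tfrac32\hat\Gamma(a)+\gamma V+K/\gamma.
$$

*Proof.* The first claim holds because $\pi(a)\hat\Gamma(a)\le1/\gamma$. Every action, including the greedy one, has $\pi(a)\ge1/(K+\gamma\hat\Gamma(a))$. Hence

$$
|\hat v(a)-v(a)|\le\sqrt{V(K+\gamma\hat\Gamma(a))}\le\tfrac12\big(\gamma V+K/\gamma+\hat\Gamma(a)\big).
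$$

Apply this to $a$ and to a maximizer $a^*$ of $v$. We get

$$
\Gamma(a)\le\hat\Gamma(a)-\hat\Gamma(a^*)+\tfrac12\big(\hat\Gamma(a)+\hat\Gamma(a^*)\big)+\gamma V+K/\gamma,
$$

which implies the second claim. ∎

**Proof of Theorem 3.** For any $g$, we have $\mathcal D(g)\le L(\omega_0+\|g-g^*\|_1)$. If $\Psi_1$ is smallest, combine this with (3) and (5), and sum over epochs. If $\Psi_2$ is smallest, use Theorem 1(ii) and $\mathcal D(g^*)\le L\omega_0$.

It remains to analyze Algorithm 3. Here $Lu\le\Psi_3\le\Psi_1$, so $u\le\delta\le1$. Fix an epoch $N$, and take $f^\circ,g^\circ$ from Lemma B.1 with $g=g^*$.

*Step 1: the grid.* Since $q_{j+1}-q_j=u(1+q_j/\delta)$,

$$
|v-[v]|\le u(1+|v|/\delta).\tag{9}
$$

The inequality $u\le\delta$ is equivalent to $\delta^{d+2}\ge1/(L^2T)$. Consequently,

$$
|\mathcal Q|\le1+\frac{2\log(1+2/\delta)}{\log(1+u/\delta)}\lesssim\frac{\ell\delta}{u}.\tag{10}
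$$

*Step 2: the reward model.* For a function $f$ determined before round $t$, define

$$
Y_t(f)=b_t\big[(f(x_t,z_t,a_t)-y_t)^2-(f^*(x_t,z_t,a_t)-y_t)^2\big].
$$

Then $\mathbb E_{t-1}Y_t(f)=\mathbb E_{t-1}[b_t(f-f^*)^2(x_t,z_t,a_t)]$, and Lemma A.3 applies with $B=4(1+\lambda)^2$. Lemma A.2 gives $\sum_tY_t(\hat f_t)\le\sum_tY_t(f^\circ)+CTr^2$. Applying Lemma A.3 to both sums,

$$
\sum_t\mathbb E_{t-1}Y_t(\hat f_t)\lesssim N\big(r^2+\mathbb P(\mathcal X_F)\big)+Tr^2+\ell\lesssim\ell Tr^2.
$$

Let $V_t,\Gamma_t,\hat\Gamma_t$ be the quantities of Lemma C.1 for $f^*(x_t,z_t,\cdot)$ and $\hat f_t(x_t,z_t,\cdot)$. They are defined at the true covariate, whether or not it is observed. By Assumption 3(B),

$$
\mathbb E_{t-1}Y_t(\hat f_t)=\mathbb E_{t-1}[b_tV_t]\ge\epsilon_0\mathbb E_{t-1}V_t.
$$

The choice of $\gamma$ therefore gives

$$
\sum_t\big(\gamma\,\mathbb E_{t-1}V_t+K/\gamma\big)\lesssim\ell T\sqrt{K/\epsilon_0}\;r.\tag{11}
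$$

By Lemma C.1, the regret on complete rounds is at most a constant times (11).

*Step 3: a good expert.* On an incomplete round, following $g^\circ$ produces the value

$$
z_t^\circ=\hat g_N(x_t)+[g^\circ(x_t)-\hat g_N(x_t)].
$$

It lies between $\hat g_N(x_t)$ and $g^\circ(x_t)$, so no clipping occurs. For $x_t\notin\mathcal X_G$, (9) and $u\le\delta$ give

$$
|z_t-z_t^\circ|\le|\eta_t|+7u+(u/\delta)\,|g^*-\hat g_N|(x_t).
$$

Let $a_t^\circ$ be the resulting action. The average $\hat f_t$ is $L$-Lipschitz in $z$, so $\hat\Gamma_t(a_t^\circ)\le2L|z_t-z_t^\circ|$. Lemma C.1, (3) and (11) yield

$$
\sum_t\mathbb E_{t-1}[(1-b_t)\Gamma_t(a_t^\circ)]\lesssim NL\omega_0+A\ell LuT+\ell T\sqrt{K/\epsilon_0}\;r+N\mathbb P(\mathcal X_G).
$$

*Step 4: competing with that expert.* The forecaster is updated only on complete rounds. The reward assigned to each $q\in\mathcal Q$ therefore does not depend on the draws of Exp4.P in this epoch. By Lemma A.1, Azuma's inequality and (10), the additional regret on incomplete rounds is at most

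$$
C\sqrt{|\mathcal Q|N(Au^{-d}+\ell)}\lesssim\sqrt A\,\ell\sqrt{N\delta u^{-d-1}}=\sqrt A\,\ell\,Lu\sqrt{NT}.
$$

By (4), this also bounds $N\mathbb P(\mathcal X_G)$.

Since $Lu=(L^{d+1}\delta/T)^{1/(d+3)}$, the epoch has regret $\lesssim NL\omega_0+A\ell T\Psi_3$. Summing over epochs completes the proof. ∎

## Appendix D. Proofs in Section 6

Throughout, rewards are Bernoulli, $\tilde g=0$, and $b$ is an independent Bernoulli$(\epsilon_0)$ variable. If a construction uses fewer than $K$ actions, the remaining actions duplicate one of them. We bound the regret averaged over a uniformly random instance.

**Lemma D.1** (Hidden coordinate). *Under a law $P$, let $v_t\in\{\pm1\}^m$ and $\zeta_t\in[-1,1]$ be adapted to $(\mathcal H_t)_{t\le n}$. Suppose $v_t$ is uniform and independent of $\mathcal H_{t-1}$. Suppose also that, given $(\mathcal H_{t-1},v_t)$, the variable $\zeta_t$ is symmetric with second moment at most $\sigma^2$. Let $P_i$ have density $\prod_t(1+\zeta_tv_{t,i})$ with respect to $P$. Then every event $E\subseteq\{\sum_t\zeta_t^2\le B\}$ satisfies*

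$$
\frac1m\sum_iP_i(E)\ge P(E)-\sqrt{n\sigma^2e^B/m}.
$$

*Proof.* Replace $\zeta_t$ by $\zeta_t\mathbf 1\{\sum_{s\le t}\zeta_s^2\le B\}$. This preserves the hypotheses and leaves the densities unchanged on $E$. We may thus assume that $\sum_t\zeta_t^2\le B$ always.

Let $\Lambda_{i,t}=\prod_{s\le t}(1+\zeta_sv_{s,i})$. By symmetry,

$$
\frac{(1+\zeta_tv_{t,i})^2}{1+\zeta_t^2}=1+\frac{2\zeta_tv_{t,i}}{1+\zeta_t^2}
$$

has conditional mean one. Hence $\mathbb E\Lambda_{i,t}^2\le e^B$.

The average $\bar\Lambda_t=m^{-1}\sum_i\Lambda_{i,t}$ is a martingale with increments $m^{-1}\zeta_t\sum_i\Lambda_{i,t-1}v_{t,i}$. The coordinates of $v_t$ are independent signs, so each increment has second moment at most $\sigma^2e^B/m$. Thus $\mathbb E(\bar\Lambda_n-1)^2\le n\sigma^2e^B/m$, and Cauchy–Schwarz completes the proof. ∎

**Lemma D.2** (Two games). *Let $\Delta\le1/4$. In each of the following $n$-round games, every algorithm has average regret at least $n\Delta/4$.*

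*(a) The actions are $s\in\{\pm1\}$, with means $\frac12+\Delta s\theta$ for an unknown sign $\theta$, and $n\Delta^2\le1/44$.*

*(b) The actions are $(p,s)\in[k]\times\{\pm1\}$ with $k\ge8$, and the context $v$ is uniform on $\{\pm1\}^m$. The means are $\frac12+\Delta sv_i\mathbf 1\{p=p^*\}$ for an unknown $(p^*,i)$, and $m\ge16k\exp(32n\Delta^2/k)$.*

*Proof.* (a) The Kullback–Leibler divergence between the two laws is at most $22n\Delta^2\le1/2$, so their total variation distance is at most $1/2$. In each round the wrong action has average probability at least $1/4$, and it costs $2\Delta$.

(b) Let $P$ make all rewards fair coins. Let $E_p$ be the event that pair $p$ is played at most $4n/k$ times. At least $3k/4$ of these events always hold.

For fixed $p$, apply Lemma D.1 with $\zeta_t=2\Delta s_t(2y_t-1)\mathbf 1\{p_t=p\}$, $\sigma^2=4\Delta^2$ and $B=16n\Delta^2/k$. Since $n\sigma^2\le kB\le ke^B$, the error term is at most $\sqrt{ke^{2B}/m}\le1/4$. Thus $E_{p^*}$ has average probability at least $1/2$ under the true law. On this event, at least $n/2$ rounds cost $\Delta$ each. ∎

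**Lemma D.3** (Many cells). *Let the context include a uniform cell index in $[M]$. Suppose each cell carries an independent copy of one of the games above, whose condition holds with $n=1+4T/M$. Suppose $z$ depends only on the context and the parameter of the current cell. If $M\ge4\epsilon_0T$, or if $z\equiv0$, the average regret is at least $T\Delta/16$.*

*Proof.* Call a cell *dark* if it is visited at most $1+4T/M$ times and its covariate is never observed. If $z\equiv0$, drop the second requirement.

A given round has $b_t=0$ with probability at least $1/2$. Independently, by Markov's inequality, the other rounds violate each requirement for its cell with probability at most $1/4$. Dark cells therefore receive at least $T/4$ rounds in expectation.

Condition on all cell indices and indicators, fix a dark cell, and condition on the parameters of the other cells. Rounds in other cells then act as independent randomization, so Lemma D.2 applies to the visits to this cell. Sum over dark cells. ∎

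**Proof of Theorem 4.** Write $\Psi_3=\Psi_3'+\Psi_3''$, where $\Psi_3'=\sqrt{K/\epsilon_0}\,r$. Then $\min\{1,\mathfrak R\}$ is at most the sum of

$$
\min\{1,L\omega_0\},\quad\min\{1,\sqrt Kr\},\quad\min\{1,\Psi_1,\Psi_2,\Psi_3''\},\quad\min\{1,\Psi_1,\Psi_2,\Psi_3'\}.
$$

It suffices to give a construction for each of these four quantities. We use $\epsilon_0T\le\delta^{-d}$ and $\delta\le\delta_0\le1$ repeatedly. Let $\phi(z)$ be $Lz$ clipped to $[-1/4,1/4]$, and let $c>0$ be sufficiently small.

*Step 1: covariate noise.* Let $\mathcal G=\{0\}$, and let $z$ be uniform on $\pm\min\{\omega_0,1/(4L)\}$. Let $\mathcal F$ contain only $f^*(x,z,s)=\frac12+s\phi(z)$. Every incomplete round has expected regret $\min\{L\omega_0,1/4\}$.

*Step 2: the reward class.* Let $\mathcal G=\{0\}$, $z\equiv0$ and $\Delta=c\min\{1,\sqrt Kr\}$.

If $K\ge64$, use game (b) with $n=T$, $k=\lfloor K/2\rfloor$ and $m=\lfloor e^{Tr^2}/k\rfloor$. Its condition holds because $32T\Delta^2/k\le96c^2Tr^2$ and $Tr^2\ge C_0\log K$.

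If $K<64$, use Lemma D.3 with game (a) and $M=\lfloor Tr^2\rfloor$. Here $(1+4T/M)\Delta^2\lesssim c^2$.

In both cases, the class of mean reward functions has $\log|\mathcal F|\le Tr^2$, and the regret is $\gtrsim T\Delta$.

*Step 3: a convex imputation class.* Put

$$
h=c\min\{\delta,\ (L^2T)^{-1/(d+2)},\ 1/L\},\qquad M=\lfloor h^{-d}\rfloor,\qquad\Delta=Lh.
$$

Let $x$ be uniform on $[M]$, let $\mathcal G=[-h,h]^M$, and let $z=g^*(x)$ for a random vertex $g^*$. Use the reward function of Step 1.

We have $\|g^*\|_2=h\le\delta_0$. The entropy vanishes for $u\ge h$. For $u<h$, it is at most $M\log\lceil h/u\rceil\le M(h/u)^d\le u^{-d}$.

Moreover, $M\ge h^{-d}/2\ge4\epsilon_0T$ and $(1+4T/M)\Delta^2\le c^2+8c^{d+2}$. Lemma D.3 with game (a) gives regret at least $TLh/16$. For $K<64$, this handles both remaining quantities. From now on, assume $K\ge64$.

*Step 4: an unknown covariate location.* In this construction the covariate has a coarse part, which selects a pair of actions, and a fine part, which selects an action within the pair. Set

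$$
h_1=\min\Big\{\delta,\ \Big(\frac K{L^2T}\Big)^{\frac1{d+2}},\ \Big(\frac\delta{L^2T}\Big)^{\frac1{d+3}},\ \frac1L\Big\},\qquad h=ch_1,\qquad\Delta=Lh,
$$

and $k=\min\{\lfloor K/2\rfloor,\lceil8\delta/h_1\rceil\}\ge8$. Since $L^2Th_1^{d+2}\le\min\{K,\delta/h_1\}\le3k$, we have

$$
kh\le9c\delta,\qquad T\Delta^2/k\le3c^{d+2}h^{-d}.\tag{12}
$$

Let $M=\lceil4\delta^{-d}\rceil$, so that $4\epsilon_0T\le M\le5\delta^{-d}$. Let $m=\lceil16k\exp(32(1+4T/M)\Delta^2/k)\rceil$. The context $(j,v)$ is uniform on $[M]\times\{\pm1\}^m$. The class $\mathcal G$ consists of zero and the functions

$$
g(j,v)=4hp_j+hv_{i_j},\qquad(p_j,i_j)_{j\le M}\in([k]\times[m])^M.
$$

Let $z=g^*(x)$ for a random nonzero $g^*\in\mathcal G$. All values lie in $[0,D]$, where $D=5kh\le45c\delta\le\delta_0$.

Let $\psi$ be the odd function with $\psi(y)=\min\{y,(2h-y)_+\}$ for $y\ge0$. The class $\mathcal F$ contains only

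$$
f^*(x,z,(p,s))=\tfrac12+Ls\,\psi(z-4hp).
$$

This function is $L$-Lipschitz. At $z=g^*(j,v)$ it equals $\frac12+\Delta sv_{i_j}\mathbf 1\{p=p_j\}$. Each cell therefore carries game (b), and Lemma D.3 gives regret at least

$$
T\Delta/16\gtrsim T\min\{1,\Psi_1,\Psi_2,\Psi_3''\}.
$$

It remains to check the entropy of $\mathcal G$. By (12) and $d\ge1$,

$$
\log|\mathcal G|\le1+M\log(km)\lesssim Mk^d+T\Delta^2/k\lesssim c^dh^{-d}.
$$

For small $c$ this is at most $(4h)^{-d}$, which handles $u\le4h$.

For $4h<u<D$, divide $[0,D]$ into $\lceil2D/u\rceil$ intervals of length at most $u/2$. Two nonzero members whose coarse parts lie in the same interval in every cell differ by at most $u/2+2h\le u$. Hence

$$
\log\mathcal N(u,\mathcal G)\le1+M\log\lceil2D/u\rceil\le3M(D/u)^d\le15(45c)^du^{-d}\le u^{-d}.
$$

For $u\ge D$, the zero function is a net.

*Step 5: an unknown reward function.* Here the complete rounds are too few to identify the relevant pair of actions, and the unknown covariate hides that pair on incomplete rounds. Set $k=\lfloor K/2\rfloor\ge32$ and $\Delta=Lh$, where

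$$
h=c\min\Big\{\delta,\ \Big(\frac K{L^2T}\Big)^{\frac1{d+2}},\ \frac{\Psi_3'}L,\ \frac1L,\ \frac1{\log K}\Big\}.
$$

Let $m=\lfloor e^{h^{-d}}\rfloor-1$ and $m'=\lfloor e^{Tr^2}/k\rfloor$. The context $(v,v')$ is uniform on $\{\pm1\}^m\times\{\pm1\}^{m'}$. Define

$$
g_i(v,v')=hv_i,\qquad f_{p,j}\big((v,v'),z,(p',s)\big)=\tfrac12+sv'_j\phi(z)\mathbf 1\{p'=p\}.
$$

Take $\mathcal G=\{0,g_1,\dots,g_m\}$ and $\mathcal F=\{f_{p,j}:p\in[k],\,j\in[m']\}$. Then $\log|\mathcal F|\le Tr^2$ and $\log|\mathcal G|\le h^{-d}$. Zero is a net of $\mathcal G$ for $u\ge h$, and $\|g_i\|_2=h\le\delta_0$. The assumptions therefore hold for each instance with $f^*=f_{p,j}$ and $z=g_i(x)$.

Write an observed covariate as $h\theta_t$. We compare three laws of the observed history.

- Under $P$, the $\theta_t$ are independent fair signs, and all rewards are fair coins.
- Under $P_{p,j}$, the $\theta_t$ remain independent fair signs. Rewards follow $f_{p,j}$ on complete rounds and are fair coins otherwise.
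- $P_{p,j,i}$ is the law of the true instance.

Let $E_p$ be the event that pair $p$ is played at most $16T/k$ times, that it is played on at most $16\epsilon_0T/k$ complete rounds, and that there are at most $16\epsilon_0T$ complete rounds. By Markov's inequality, $k^{-1}\sum_pP(E_p)\ge13/16$.

The density of $P_{p,j}$ with respect to $P$ is $\prod_t(1+\zeta_t'v'_{t,j})$, where

$$
\zeta_t'=2\Delta\,b_t\theta_ts_t(2y_t-1)\mathbf 1\{p_t=p\}.
$$

Lemma D.1 applies on $E_p$ with $\sigma'^2=4\epsilon_0\Delta^2$ and $B'=64\epsilon_0T\Delta^2/k\le192c^2Tr^2$.

The density of $P_{p,j,i}$ with respect to $P_{p,j}$ is $\prod_t(1+\zeta_tv_{t,i})$, where

$$
\zeta_t=b_t\theta_t+2\Delta(1-b_t)\,v'_{t,j}s_t(2y_t-1)\mathbf 1\{p_t=p\}.
$$

Indeed, on a complete round the two laws differ only through the constraint $\theta_t=v_{t,i}$. On an incomplete round they differ only in the reward.

Under $P_{p,j}$, given the past and $v_t$, the variable $\zeta_t$ is symmetric. This is because $\theta_t$ is fair when $b_t=1$, and $y_t$ is fair when $b_t=0$. Lemma D.1 thus applies on $E_p$ with $\sigma^2=\epsilon_0+4\Delta^2$ and

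$$
B=16\epsilon_0T+64T\Delta^2/k\le(16c^d+192c^{d+2})\,h^{-d}.
$$

We have $T\sigma'^2\le kB'$ and $T\sigma^2\le kB$. The two error terms are therefore at most $\sqrt{ke^{2B'}/m'}$ and $\sqrt{ke^{2B}/m}$. Since $Tr^2\ge C_0\log K$ and $h^{-d}\ge(\log K)/c$, both are at most $1/8$ for large $C_0$ and small $c$.

Consequently, the average of $P_{p,j,i}(E_p)$ is at least $13/16-1/4>1/2$. On $E_p$, at least $T/2$ rounds cost $\Delta$ each. Since $\delta\le1$, the average regret is at least

$$
\frac{T\Delta}4\gtrsim\frac T{\log K}\min\{1,\Psi_1,\Psi_2,\Psi_3'\}.
$$

Choosing the construction for the largest of the four quantities proves the theorem. ∎
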